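# Frugal Bribery in Weighted Voting: No Dichotomy for Generalized Scoring Rules under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A frugal briber, as introduced by Dey, Misra, and Narahari, may approach only those voters who prefer her candidate to the current winner. In weighted elections with a fixed number of candidates, the Frugal-bribery problem has been found to be either in P or NP-complete for each voting rule classified so far. We show that, unless the Exponential Time Hypothesis (ETH) fails, this pattern does not extend to the generalized scoring rules. These are the rules defined by finitely many linear comparisons of vote totals.

For every integer $c\ge1$, we construct such a rule on $O(c^2)$ candidates (28 when $c=1$) with the following property. Frugal-bribery with binary weights can be solved in time $N^{O(\log^c N)}$ on inputs of length $N$ and, under ETH, cannot be solved in time $N^{o(\log^c N)}$. Under ETH we thus obtain infinitely many pairwise inequivalent NP-intermediate bribery problems. The rules are built for this purpose, but they are monotone and differ from plurality only in how they resolve ties. For the same rules, weighted coalitional manipulation is NP-complete, and so is weighted frugal bribery when a single willing voter cannot be approached.

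## 1 Introduction

In a weighted election, every voter ranks the candidates, and her vote counts as many times as her weight. Shareholder meetings and councils of delegates are typical examples. Such elections usually have few candidates. Nevertheless, influencing them can be computationally hard, because a weight cannot be divided among several ballots [3].

Dey, Misra, and Narahari [4] proposed a model of influence in which no payment is needed. A vote is *vulnerable* if it ranks the briber's candidate $p$ above the current winner. The Frugal-bribery problem asks whether $p$ can be elected by changing vulnerable votes only. For weighted elections, they showed that the problem is easy for plurality. They also showed that it is NP-complete, with three or four candidates, for the other scoring rules, STV, plurality with runoff, maximin, Copeland, and simplified Bucklin.

### 1.1 Motivation

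Results of this kind call for a theorem that covers all voting rules at once. For weighted coalitional manipulation under scoring rules, Hemaspaandra and Hemaspaandra [8] proved such a theorem: every case is in P or NP-complete.

The natural setting for a classification of Frugal-bribery is the class of *generalized scoring rules* of Xia and Conitzer [19]. It contains every rule named above, as well as Kemeny, ranked pairs, and most other rules in use.

A dichotomy for this class looks plausible. An arbitrary polynomial time rule could read a computation out of the binary digits of the weights, but a generalized scoring rule has no access to those digits. It does not even know the number of voters. It only evaluates the signs of a fixed list of linear forms. The briber's task is therefore a number partitioning problem with a fixed number of bins and a fixed polyhedral target, and one would expect it either to be easy or to contain Partition. We show that this expectation is wrong under ETH.

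### 1.2 Contributions

For every integer $c\ge0$ we define a number $m_c$, with $m_1=28$ and $m_c=O(c^2)$ as $c$ grows. For any fixed number $m\ge m_c$ of candidates we define a generalized scoring rule $r_c$. It is anonymous and monotone, always elects a plurality winner, and is neutral apart from a final lexicographic tie-break [Proposition 1]. All our results concern weights written in binary, and $N$ denotes the length of the input.

- Frugal-bribery for $r_c$ can be solved in time $N^{O(\log^c N)}$ [Theorem 1].
- Satisfiability of circuits of size $N$ with $\log^{c+1}N$ inputs reduces to it in polynomial time [Theorem 2].
- Under ETH, the running time above is therefore optimal for $c\ge1$, up to the constant in the exponent. These problems are then neither in P nor NP-hard, and no two of them are polynomial time equivalent [Corollary 1].
- The same time bounds hold for deciding whether sincere voting is a strong Nash equilibrium [Corollary 2].
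- Coalitional-manipulation and Frugal-\$bribery are NP-complete for every $r_c$ [Theorem 3]. Dey et al. reduce Frugal-bribery to Coalitional-manipulation for every rule. The rule $r_0$ shows that there is no general reduction in the opposite direction unless P = NP.

| Voting rule | Frugal-bribery | Coalitional-manipulation | Frugal-\$bribery |
|---|---|---|---|
| Plurality | P [4] | P [3] | NP-complete [4] |
| $r_0$ | P | NP-complete | NP-complete |
| $r_c$, $c\ge1$ | $N^{\Theta(\log^c N)}$ ⋆ | NP-complete | NP-complete |

*Table 1: Weighted elections with a fixed number of candidates. ⋆ The lower bound assumes ETH.*

### 1.3 Related Work

The closest earlier results are those of Dey et al. [4] and the dichotomies for scoring rules, which cover weighted manipulation [8], weighted bribery [6], and unweighted bribery [9]. Frugal-bribery is also closely related to the persuasion problem of Hazon et al. [7] and to the classical notion of a coalitionally manipulable profile (see Durand [5]). We know of no earlier NP-intermediate bribery or manipulation problem for a generalized scoring rule with a fixed number of candidates.

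Obraztsova et al. [14] showed that the choice of a polynomial time tie-breaking rule can make manipulation NP-hard when the number of candidates is unbounded. We also work inside ties, but with a fixed number of candidates and linear comparisons only.

Ladner [12] obtained NP-intermediate problems by diagonalization, and Bodirsky and Grohe [2] proved non-dichotomy theorems for constraint satisfaction. Our construction uses no diagonalization. It is closer to the work of Papadimitriou and Yannakakis [15] on limited nondeterminism and VC dimension.

We borrow four tools: the Sauer–Shelah lemma [17, 18], the encoding of equations in the digits of a knapsack instance [11], the powering construction of Alon et al. [1], and ordered lists of rectangles from communication complexity [16].

**Organization.** Section 2 fixes notation, and Section 3 defines the rules. Section 4 gives the algorithm, and Section 5 gives the hardness results. Section 6 concludes.

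## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and logarithms are to base 2. A *profile* is a list of votes, each consisting of a ranking of the $m$ candidates and a positive integer weight. The *score* of a candidate is the total weight of the votes that rank her first. The *plurality winners* are the candidates of maximum score.

A *voting correspondence* selects a nonempty set of winners. As in [4], a *voting rule* is a correspondence followed by tie-breaking, for which we use an arbitrary fixed order of the candidates. A correspondence is *anonymous* if it ignores the names of the voters and *neutral* if it commutes with renaming the candidates. A rule is *monotone* if raising the winner in a vote, without changing the order of the others, keeps her the winner.

Let $P(\pi)$ be the total weight of the votes with ranking $\pi$. A rule is a *generalized scoring rule* if its outcome is determined by the signs ($-$, $0$, or $+$) of finitely many fixed linear forms in the numbers $P(\pi)$. This is equivalent to the definition in [19]; see Mossel et al. [13, Lemma 3.1]. Our forms have integer coefficients.

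We use ETH [10] only through its consequence that 3-SAT on $n_0$ variables cannot be solved in time $2^{o(n_0)}$.

A family of sets *shatters* a set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. The Sauer–Shelah lemma [17, 18] states that a family of subsets of a $G$-element set that shatters no set of more than $d$ elements has at most $\sum_{i\le d}\binom Gi\le(G+1)^d$ members.

### 2.1 Problem Definition

The rule $r$, and with it the number of candidates, is fixed. A vote is *vulnerable* if it ranks the distinguished candidate $p$ above the winner of the given profile.

> **$r$-Frugal-bribery** [4]
> **Input:** A weighted profile and a candidate $p$.
> **Question:** Can the rankings of the vulnerable votes be replaced so that $r$ elects $p$?

In **$r$-Frugal-\$bribery**, each vulnerable vote also has a price in $\mathbb N\cup\{\infty\}$, and the changed votes must fit within a given budget. In **$r$-Coalitional-manipulation**, the input consists of fixed votes, the weights of some manipulators, and $p$. The question is whether the manipulators can choose rankings that elect $p$. All three problems are in NP for our rules.

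## 3 The Voting Rules

We first describe the idea. To win a tie, the briber will have to solve a knapsack equation $\sum_i s_iw_i=t$, where the $w_i$ are the weights of the vulnerable votes. This alone would be NP-hard.

We therefore give her a second way to win. She may use the same votes to exhibit a constant number of *partial* solutions that violate a condition called coherence. Coherent sets turn out to have quasi-polynomial size. So either there are few partial solutions and we can list them, or there are many and the answer is Yes. The condition is chosen so that coherent sets are still rich enough to encode hard instances.

Fix $c\ge0$. Constants hidden by $O(\cdot)$ may depend on $c$ and $m$. Put
$$R=(c+1)2^{2c+4}+2,\qquad Q=\{0,1,\dots,R\},\qquad K=2c+10.$$

### 3.1 Coherent Sets of Words

A *label* consists of a *depth* in $\{0,\dots,c\}$, a *zero bit*, a *marker bit*, and $2c+2$ further bits called *flags*. There are $R-2$ labels, and we identify them with the letters $2,\dots,R-1$ of $Q$. The letters $0$, $1$, and $R$ are not labels.

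Let $X$ be a set of words over $Q$, all of the same length. For $x,y\in X$, let $\operatorname{sp}(x,y)$ be the first position at which they differ, or $\infty$ if $x=y$.

The next two definitions are relative to a pair $e,e'\in X$. For $0\le j\le c$, let $\chi(x_1,\dots,x_{2j+2})$ be the first position at which both of the following hold, or $\infty$ if there is none:

- $e$ and $e'$ carry labels of depth $j$ with different marker bits;
- for every $i\in[2j+2]$, the word $x_i$ carries a label whose $i$-th flag is 1.

For a tuple $\tau\in X^{2j}$, write $x\sim_\tau y$ if $\chi(\tau,x,y)$ is finite and the label of $e$ at that position has zero bit 1. We denote the empty tuple by $\varnothing$.

In our hard instances, a word will encode bits placed on the leaves of a tree, and $\tau$ will name a node of depth $j$. The relation $x\sim_\tau y$ will say that $x$ and $y$ agree below that node. The position $\chi(\tau,x,y)$ will reveal the children below which they disagree.

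**Definition 1 (Coherence).** The set $X$ is *coherent* if the following conditions hold whenever $e,e',f,f'\in X$ satisfy $\operatorname{sp}(e,e')<\operatorname{sp}(f,f')<\infty$. Here $0\le j\le c$, $\tau\in X^{2j}$, and all other words range over $X$.

- **(C1)** $\chi(\tau,x,y)$ is finite, and $\sim_\tau$ is an equivalence relation.
- **(C2)** If $x\sim_\varnothing y$, then $\operatorname{sp}(x,y)>\operatorname{sp}(e,e')$.
- **(C3)** If $j<c$ and $x\sim_{(\tau,x,y)}y$, then $x\sim_\tau y$.
- **(C4)** If $j<c$, $\chi(\tau,u,v)=\chi(\tau,u',v')$, and $\chi(\tau,x,y)=\chi(\tau,x',y')$, then $x\sim_{(\tau,u,v)}y$ if and only if $x'\sim_{(\tau,u',v')}y'$.
- **(C5)** If $j=c$ and $\chi(\tau,x,y)=\chi(\tau,x,y')$, then $y\sim_\tau y'$.

**Observation 1.** *(a) A set is coherent if and only if all its subsets of size at most $K$ are coherent. (b) Deleting from a matrix every column that repeats an earlier column does not affect whether its set of rows is coherent.*

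*Proof.* Each instance of a condition concerns at most $K$ words and is evaluated on those words alone. The largest count is $4+2(c-1)+8=K$, in (C4). This proves (a).

For (b), every finite value of $\operatorname{sp}$ or $\chi$ is the first column whose entries have some property. Such a column is never deleted, and the remaining columns keep their order and their entries. ∎

### 3.2 Definition of the Rules

The set of *bins* is $\mathcal B=Q^K\cup\{\bot\}$. Given a *load* $\ell_b\ge0$ for every bin $b$ and a *target* $t$, put
$$\rho_\kappa=t-\sum_{b\in Q^K}b_\kappa\ell_b\qquad(\kappa\in[K]).$$
We call $(\ell,t)$ *accepting* if at least one of the following holds.

- **(A1)** $\rho_1=0$.
- **(A2)** There are distinct bins $b,b'\in\mathcal B$ with $0<\ell_b\le\ell_{b'}\le2\ell_b$.
- **(A3)** Condition (A2) fails, $0\le\rho_\kappa\le R\ell_\bot$ for every $\kappa\in[K]$, and the following matrix has an incoherent set of rows. Its columns are the bins $b\in Q^K$ with $\ell_b>\ell_\bot$, in decreasing order of load.

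The order in (A3) is well defined, because positive loads are distinct when (A2) fails. Acceptance is unchanged if $\ell$ and $t$ are multiplied by the same positive number.

Let $m_c$ be the least $m$ with $(m-2)!\ge|\mathcal B|$. Then $m_c=O(c^2)$. We have $m_1=28$, since $25!<131^{12}+1\le26!$. Fix $m\ge m_c$ and a surjection from the orderings of $[m-2]$ onto $\mathcal B$.

**Definition 2 (The rule $r_c$).** A profile is *special* if it has exactly two plurality winners and the other candidates have pairwise distinct scores. In that case, name the other candidates $d_1,\dots,d_{m-2}$ in decreasing order of score. Each vote orders these candidates and so belongs to a bin.

For a plurality winner $q$, let $\ell_b$ be the total weight of the votes in bin $b$ that rank $q$ first. We call $q$ *endorsed* if $(\ell,t)$ is accepting for $t=(R+1)\cdot\operatorname{score}(d_1)$.

If the profile is special and exactly one plurality winner is endorsed, the correspondence selects her alone. Otherwise it selects all plurality winners. The rule $r_c$ applies the tie-breaking order to this selection.

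**Proposition 1.** *The rule $r_c$ is a monotone generalized scoring rule that always elects a plurality winner. Its correspondence is anonymous and neutral.*

*Proof.* The outcome depends only on comparisons of scores and on the signs of $\rho_\kappa$, $\rho_\kappa-R\ell_\bot$, $\ell_b$, $\ell_b-\ell_{b'}$, and $2\ell_b-\ell_{b'}$. For each of the finitely many choices of $q,d_1,\dots,d_{m-2}$, these are integer linear forms in the $P(\pi)$. The correspondence uses no names of voters or candidates.

Now raise the winner in a vote. If she thereby moves to the top, she becomes the only plurality winner. Otherwise no score changes. If the profile is special, no vote changes its bin either, since she is not one of the $d_j$. So the outcome stays the same. ∎

The briber's task in a special profile is captured by the following problem.

> **Loading**
> **Input:** Items with positive integer weights $w_1\ge\dots\ge w_n$, and an integer $t$.
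> **Question:** Can the items be distributed among the bins so that the resulting loads, with target $t$, are accepting?

## 4 Algorithmic Results

We begin by bounding the size of a coherent set.

**Lemma 1.** *A coherent set of words of length at most $n$, where $n\ge2$, has size $2^{O(\log^{c+1}n)}$.*

*Proof.* Let $X$ be such a set. Words that pairwise split at one and the same position have distinct letters there, so there are at most $|Q|$ of them. We may therefore assume that $\operatorname{sp}$ takes at least two finite values on $X$. Choose $f,f'$ attaining the largest and $e,e'$ attaining the second largest.

Let $M_j$ be the maximum number of classes of $\sim_\tau$ over $\tau\in X^{2j}$. By (C2), distinct words in one class of $\sim_\varnothing$ split at $\operatorname{sp}(f,f')$. Hence $|X|\le|Q|\,M_0$. By (C5) with $x$ fixed, $M_c\le n$. It remains to prove that
$$M_j\le(nM_{j+1}+1)^{\log n}\qquad(0\le j<c).\tag{1}$$

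Fix $\tau\in X^{2j}$. By (C4) with $(x',y')=(x,y)$, the relation $\sim_{(\tau,u,v)}$ depends only on the position $\chi(\tau,u,v)$. So there are at most $n$ distinct such relations $E_1,E_2,\dots$. Represent a word $x$ by the set
$$\Phi(x)=\{(i,\text{ the }E_i\text{-class of }x): i=1,2,\dots\}.$$
These sets lie in a ground set of at most $nM_{j+1}$ elements. If $\Phi(x)=\Phi(y)$, then in particular $x\sim_{(\tau,x,y)}y$, so $x\sim_\tau y$ by (C3). Thus $\sim_\tau$ has at most $|\Phi(X)|$ classes.

Suppose that $\Phi(X)$ shatters $S$, and fix $x$ with $S\subseteq\Phi(x)$. By (C4) with $(u',v')=(u,v)$, the position $\chi(\tau,x,y)$ determines which of the relations $E_i$ hold between $x$ and $y$. It therefore determines $\Phi(x)\cap\Phi(y)$, and hence $S\cap\Phi(y)$. As $y$ varies, this last set takes $2^{|S|}$ values, so $2^{|S|}\le n$. The Sauer–Shelah lemma now gives (1). ∎

For an instance of Loading and $0\le i\le n$, put $T_i=\sum_{j>i}w_j$. Call the weights *steep* if $w_i>2T_i$ for every $i\in[n]$. Define the set of *partial solutions* of length $i$ by
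$$F_i=\Big\{s\in Q^i:\ 0\le t-\sum_{j\le i}s_jw_j\le RT_i\Big\}.$$
Deleting the last letter of a word in $F_{i+1}$ gives a word in $F_i$. The set $F_n$ consists of the exact solutions of $\sum_js_jw_j=t$.

**Lemma 2.** *Some distribution of the items satisfies (A2) if and only if the weights are not steep. If the weights are steep, the instance is a Yes instance if and only if $F_n\ne\emptyset$ or some $F_i$ is incoherent.*

*Proof.* Suppose that $w_i\le2T_i$. Take the shortest run $i+1,\dots,j$ of total weight at least $w_i/2$. Its weight is at most $w_i$: either it is a single item, or its last item and the rest each weigh less than $w_i/2$. Putting this run, item $i$, and all other items into three different bins satisfies (A2).

Assume from now on that the weights are steep. Of two nonempty bins, the one whose first item is earlier has more than twice the load of the other. So (A2) always fails. Also, (A1) can be satisfied exactly when $F_n\neq\emptyset$, by letting $s_j$ correspond to the first coordinate of the bin of item $j$, with $\bot$ counting as 0. We show that (A3) can be satisfied exactly when some $F_i$ is incoherent.

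Consider any distribution. Let $i+1$ be the first item in $\bot$, and take $i=n$ if that bin is empty. Form the $K\times i$ matrix whose $j$-th column is the bin of item $j$, and call its rows $s^1,\dots,s^K$.

By steepness, the bins heavier than $\bot$ are exactly those containing one of the first $i$ items, and decreasing load is their order of first appearance. So the matrix in (A3) is our matrix with repeated columns deleted. By Observation 1(b), its rows are incoherent if and only if $\{s^1,\dots,s^K\}$ is.

In the forward direction, suppose that the distribution satisfies (A3). The items after $i$ that are not in $\bot$ weigh $T_i-\ell_\bot$ in total. Hence, for every $\kappa$,
$$0\le\rho_\kappa\le t-\sum_{j\le i}s^\kappa_jw_j\le\rho_\kappa+R(T_i-\ell_\bot)\le RT_i.$$
So $F_i$ contains the incoherent set $\{s^1,\dots,s^K\}$ and is itself incoherent.

In the other direction, suppose that $F_i$ is incoherent. By Observation 1(a), it contains words $s^1,\dots,s^K$, not necessarily distinct, that form an incoherent set. Put each item $j\le i$ into the bin $(s^1_j,\dots,s^K_j)$, and put the other items into $\bot$. This satisfies (A3). ∎

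**Theorem 1.** *For every fixed $c\ge0$ and $m\ge m_c$, the $r_c$-Frugal-bribery problem with $n$ weighted votes and input length $N$ can be solved in time $2^{O(\log^{c+1}n)}N^{O(1)}$. In particular, it is in P for $c=0$.*

*Proof.* We first solve Loading. If the weights are not steep, answer Yes. Otherwise compute $F_0,F_1,\dots$, each by extending the words of its predecessor by one letter. Test each set for coherence by examining all its $K$-tuples, and answer Yes at the first failure. If no test fails, answer Yes exactly when $F_n\ne\emptyset$.

This is correct by Lemma 2. Every set examined after $F_0$ is at most $|Q|$ times as large as a coherent set, so Lemma 1 gives the stated running time.

Now consider an instance of Frugal-bribery. We may assume that $p$ is not already the winner and that some vote is vulnerable. Move $p$ to the top of every vulnerable vote. Among all briberies, this maximizes the score of $p$ and minimizes every other score. If $p$ is now not a plurality winner, answer No. If she is the only one, answer Yes.

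Otherwise $p$ is tied for first place, and every successful bribery must rank her first in all vulnerable votes. All such briberies give the same scores. If the resulting profiles are not special, they all have the same winner, and we are done.

If they are special, the briber has no further influence on the $d_j$, on $t$, or on whether the other plurality winner is endorsed. The outcome then depends only on whether $p$ is endorsed, and endorsement never hurts her. Either it makes no difference, and we are done, or $p$ wins exactly when she is endorsed.

Here we use frugality. A non-vulnerable vote ranks the original winner above $p$, so it never ranks $p$ first. The loads of $p$ therefore come from the vulnerable votes alone, and the briber can put each of them into any bin. Deciding whether $p$ can be endorsed is exactly Loading on their weights. ∎

## 5 Hardness Results

We first turn instances of Loading into elections.

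**Lemma 3.** *Given an instance of Loading with total weight $W$ and $0<t\le RW$, we can construct in polynomial time a profile and a losing candidate $p$ such that a frugal briber can elect $p$ under $r_c$ if and only if the instance is a Yes instance. No other losing candidate can be elected by a frugal briber.*

*Proof.* Choose candidates $p$ and $q$ with $q$ ahead of $p$ in the tie-breaking order, and call the others $d_1,\dots,d_{m-2}$. Let $\vec D$ be an ordering of the $d_j$ that belongs to the bin $(0,\dots,0)$, and put $\Lambda=(R+1)m$. The votes are as follows.

- For each $i\in[n]$, there is a vote $p\succ q\succ\vec D$ of weight $\Lambda w_i$.
- There is a vote $q\succ p\succ\vec D$ of weight $\Lambda W$.
- For each $j\in[m-2]$, there is a vote $d_j\succ q\succ\text{others}$. Its weight is $mt$ if $j=1$ and $m-j$ otherwise.

Since $m\le mt<\Lambda W$, the profile is special, with plurality winners $p$ and $q$ and target $\Lambda t$. Loads concentrated in the bin $(0,\dots,0)$ are not accepting when the target is positive. So nobody is endorsed, and $q$ wins.

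The vulnerable votes are those of the first kind. For $p$ to win, all of them must keep her first and she must become endorsed, and this also suffices. That is the given instance of Loading, scaled by $\Lambda$.

Finally, the only vote that prefers $d_j$ to $q$ already ranks $d_j$ first, so $d_j$ cannot be elected. ∎

### 5.1 From Circuits to Weights

A *program* is a sequence of linear equations over variables with values in $Q$. Every equation but the last introduces a new variable $s$, possibly followed by a second new variable $s'$. It has one of the three forms below. The variables $s$ of the first two forms are called *bits*, and $\alpha,\beta,\alpha_0,\alpha_1,\dots$ denote earlier bits, not necessarily distinct.

- **Choice:** $Rs+s'=R$. The solutions $(s,s')$ are $(1,0)$ and $(0,R)$.
- **Nor:** $(R+1)s+s'+\alpha+R\beta=R+1$. For $(\alpha,\beta)=(0,0),(1,0),(0,1),(1,1)$, the unique solution is $(1,0),(0,R),(0,1),(0,0)$, respectively. Thus $s$ is the NOR of $\alpha$ and $\beta$.
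- **Write:** $s+\sum_d2^d\alpha_d=R$. We require the sum to be at most $R$ in every solution of the preceding equations.

The last equation is $\alpha=1$ for some bit $\alpha$.

A *run* is a solution of all equations but the last. We regard it as a word by listing the variables in order of introduction. There is exactly one run for each outcome of the choices. Only the variables of write equations can carry labels.

**Lemma 4.** *From a program with $n$ variables we can compute in polynomial time steep weights $w_1,\dots,w_n$ of total $W$ and a target $0<t\le RW$ with the following properties. Every word in every $F_i$ is a prefix of a run. Moreover, $F_n\neq\emptyset$ if and only if some run satisfies the last equation.*

*Proof.* Write the equations as $\sum_ia_{gi}s_i=t_g$ for $g\in[G]$. All coefficients are nonnegative, and $0<t_g\le R\sum_ia_{gi}$. Put
$$B=1+4\max_g\Big(t_g+R\sum_ia_{gi}\Big),\qquad w_i=\sum_ga_{gi}B^{G-g},\qquad t=\sum_gt_gB^{G-g}.$$
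Then $0<t\le RW$, and for every $g$,
$$\sum_{h>g}B^{g-h}\Big(t_h+R\sum_ja_{hj}\Big)\le\frac14.\tag{2}$$

Let variable $i$ be introduced by equation $g$, and put $\theta=\sum_{j>i}a_{gj}$. If variable $i$ is a bit, then $\theta=1$ and $a_{gi}\ge R\geq 3$. Otherwise $\theta=0$ and $a_{gi}=1$. By (2),
$$RT_i\le(R\theta+1/4)B^{G-g}.$$
Since $w_i\ge a_{gi}B^{G-g}$, the weights are steep.

We prove the claim about prefixes by induction on $i$. Let $s\in F_i$. Its first $i-1$ letters form a word in $F_{i-1}$, so all equations before $g$ hold. Put $\Delta=t_g-\sum_{j\le i}a_{gj}s_j$. By (2), the number $\big(t-\sum_{j\le i}s_jw_j\big)/B^{G-g}$ differs from $\Delta$ by at most $1/4$. Hence $-1/4\le\Delta\le R\theta+1/2$, and since $\Delta$ is an integer, $0\le\Delta\le R\theta$.

If $\theta=0$, equation $g$ holds. If $\theta=1$, it holds after setting $s_{i+1}=\Delta\in Q$. In both cases $s$ extends to a run.

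Finally, a run satisfies $\sum_js_jw_j=t$ if and only if it satisfies the last equation. ∎

### 5.2 Making the Runs Coherent

Lemma 4 does not yet give hardness, because the briber wins whenever the partial solutions are incoherent. We now construct the labels that prevent this. Fix $k\ge1$ and put $L=k^{c+1}$.

**Lemma 5.** *In time $2^{O(k)}$ we can construct a list $H$ of tuples $h=(h_1,\dots,h_k)$ of $\mathbb F_2$-affine functions on binary strings of length at most $L$, with the following property. Let $S\subseteq[k]$, and for each $i\in S$ let $\gamma_i,\gamma_i'$ be distinct strings of equal length. Then some $h\in H$ has $h_i(\gamma_i)=1$ and $h_i(\gamma_i')=0$ for all $i\in S$.*

*Proof.* We adapt the powering construction of [1]. Let $\mathbb F$ be the smallest field of characteristic 2 with more than $2^kkL$ elements. Regard a string $\gamma$ as a polynomial $\gamma(Z)$ over $\mathbb F_2$ of degree less than $L$. For every $\zeta\in\mathbb F$, every linear map $\lambda:\mathbb F\to\mathbb F_2$, and every $\delta\in\mathbb F_2^k$, include the tuple
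$$h_i(\gamma)=\lambda\big(\zeta^{(i-1)L}\gamma(\zeta)\big)+\delta_i.$$
There are $2^k|\mathbb F|^2=2^{O(k)}$ such tuples.

The polynomials $U_i=Z^{(i-1)L}(\gamma_i+\gamma_i')$, for $i\in S$, are nonzero and share no monomial. Each of their fewer than $2^k$ nonempty subsums is therefore nonzero, and has degree less than $kL$. So some $\zeta$ is a root of none of these subsums. The elements $U_i(\zeta)$ are then linearly independent over $\mathbb F_2$, so some $\lambda$ maps all of them to 1. Finally, choose $\delta$ so that $h_i(\gamma_i)=1$ for all $i\in S$. ∎

Identify $[L]$ with the leaves of the complete $k$-ary tree of depth $c+1$. Write $\nu i$ for the $i$-th child of a node $\nu$, and $\xi[\nu]$ for the part of a string $\xi\in\{0,1\}^L$ below $\nu$. For an internal node $\nu$, put
$$D_\nu(\xi,\eta)=\{i\in[k]:\xi[\nu i]\ne\eta[\nu i]\}.$$
Let $\operatorname{next}(\nu,S)$ be the child of $\nu$ numbered $\min S$, or its first child if $S=\emptyset$. A tuple $\tau$ of $2j$ strings names a node $\nu(\tau)$ of depth $j$ as follows: $\nu(\varnothing)$ is the root, and
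$$\nu(\tau,\xi,\eta)=\operatorname{next}\big(\nu(\tau),D_{\nu(\tau)}(\xi,\eta)\big).$$

For $0\le j\le c$, a *test of depth $j$* is a sequence $(S_0,h^0,\dots,S_j,h^j)$ with $S_d\subseteq[k]$ and $h^d\in H$. It determines nodes $\nu_0,\dots,\nu_j$, where $\nu_0$ is the root and $\nu_{d+1}=\operatorname{next}(\nu_d,S_d)$.

For $0\le d\le j$, a string $\xi$ *passes role $2d+1$* of the test if $h^d_i(\xi[\nu_di])=1$ for all $i\in S_d$. It *passes role $2d+2$* if all these values are 0. A tuple of $2j+2$ strings *passes* the test if its $i$-th string passes role $i$ for every $i$.

There are $2^{O(k)}$ tests. We list those of each depth in decreasing lexicographic order of $(|S_0|,\dots,|S_j|)$, breaking ties arbitrarily.

**Lemma 6.** *Every tuple $(\tau,\xi,\eta)$ of $2j+2$ strings passes some test of depth $j$. The first such test has $S_j=D_{\nu(\tau)}(\xi,\eta)$.*

*Proof.* Write the tuple as $(\xi_0,\eta_0,\dots,\xi_j,\eta_j)$. Let $S_d^*=D_\nu(\xi_d,\eta_d)$, where $\nu$ is the node named by the first $2d$ strings. By Lemma 5, the tuple passes a test with $S_d=S^*_d$ for all $d$.

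Consider a passed test with different sets, and let $d$ be least with $S_d\neq S_d^*$. Its node $\nu_d$ is the node named by the first $2d$ strings. For $i\in S_d$, the function $h_i^d$ distinguishes $\xi_d[\nu_di]$ from $\eta_d[\nu_di]$. Hence $S_d\subsetneq S_d^*$, and this test comes later in the list. ∎

We are now ready for the main reduction.

**Theorem 2.** *Fix $c\ge0$ and $m\ge m_c$. Given a Boolean circuit $\Gamma$ with $k^{c+1}$ inputs, we can construct in time $2^{O(k)}|\Gamma|^{O(1)}$ an instance of $r_c$-Frugal-bribery that is a Yes instance if and only if $\Gamma$ is satisfiable.*

*Proof.* We build a program in $L=k^{c+1}$ stages. Stage $\sigma$ begins with a choice equation, whose bit we call $\xi_\sigma$. Let $\xi^{(\sigma)}=\xi_1\cdots\xi_\sigma0\cdots0\in\{0,1\}^L$. The stage then goes through the list of tests. For a test of depth $j$, it writes the following label.

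- The depth is $j$.
- The zero bit is 1 if and only if $S_j=\emptyset$.
- The marker bit is $\xi_\sigma$.
- Flag $i$ is 1 if and only if $i\le2j+2$ and $\xi^{(\sigma)}$ passes role $i$.

Regard the label as an integer. The binary digits of $R$ minus this integer can be computed from $\xi_1,\dots,\xi_\sigma$ by a number of NOR gates polynomial in $k$. One write equation then produces the label.

At the end of stage $L$, further NOR gates evaluate $\Gamma(\xi_1,\dots,\xi_L)$, and the last equation says that the output is 1. The program has size $2^{O(k)}+O(|\Gamma|)$.

Apply Lemma 4 and then Lemma 3. The weights are steep, and $F_n\neq\emptyset$ exactly when $\Gamma$ is satisfiable. By Lemma 2, it remains to prove that every $F_i$ is coherent. By Lemma 4 and Observation 1(a), it suffices to prove this for the set $X$ of all length-$i$ prefixes of runs.

Two distinct runs split at the first variable of the first stage in which their choices differ. Let $e,e',f,f'\in X$ satisfy $\operatorname{sp}(e,e')<\operatorname{sp}(f,f')<\infty$, and let $\sigma$ be the stage in which $e$ and $e'$ split. Since $f$ and $f'$ split in a later stage, the words of $X$ contain all of stage $\sigma$. We associate each word with its string $\xi^{(\sigma)}$, and apply the notation $\nu(\tau)$, $D_\nu$, and $x[\nu]$ to words accordingly.

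The words $e$ and $e'$ agree before stage $\sigma$, and their marker bits differ in every label of that stage. Hence $\chi(\tau,x,y)$ is the position, in stage $\sigma$, of the first test of the appropriate depth that $(\tau,x,y)$ passes. By Lemma 6, this position exists and determines $D_{\nu(\tau)}(x,y)$. Its zero bit is 1 exactly when that set is empty, so
$$x\sim_\tau y\iff x[\nu(\tau)]=y[\nu(\tau)].$$
We now check the five conditions.

- **(C1)** This follows directly from the above.
- **(C2)** If $x\sim_\varnothing y$, then $x$ and $y$ make the same first $\sigma$ choices. They therefore agree up to the end of stage $\sigma$.
- **(C3)** If $x$ and $y$ differ below $\nu(\tau)$, then $\nu(\tau,x,y)$ is a child below which they differ.
- **(C4)** The first hypothesis gives $\nu(\tau,u,v)=\nu(\tau,u',v')$. The second gives $D_{\nu(\tau)}(x,y)=D_{\nu(\tau)}(x',y')$. So $x,y$ agree below this child if and only if $x',y'$ do.
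- **(C5)** For $j=c$, the children of $\nu(\tau)$ are leaves. The hypothesis says that $y$ and $y'$ differ from $x$ on the same bits below $\nu(\tau)$. So they agree with each other there.

Thus $X$ is coherent. ∎

**Corollary 1.** *Assume ETH. For every $c\ge1$ and $m\geq m_c$, the $r_c$-Frugal-bribery problem can be solved in time $N^{O(\log^cN)}$ but not in time $N^{o(\log^cN)}$. It is neither in P nor NP-hard. The problems for different values of $c$ are inequivalent, even under polynomial time Turing reductions.*

*Proof.* The upper bound is Theorem 1. Take a 3-SAT formula with $n_0$ variables and no repeated clause. Pad it to $k^{c+1}$ variables, where $k=\lceil n_0^{1/(c+1)}\rceil$. Theorem 2 gives an equivalent instance of length $N=2^{O(k)}$. An algorithm running in time $N^{o(\log^cN)}$ would decide the formula in time $2^{o(k^{c+1})}=2^{o(n_0)}$, contradicting ETH.

Every problem that Turing reduces in polynomial time to $r_c$-Frugal-bribery can be solved in time $N^{O(\log^cN)}$. Under ETH, this excludes 3-SAT. By the lower bound just proved, it also excludes $r_{c'}$-Frugal-bribery for $c'>c$. ∎

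Sincere voting is a *strong Nash equilibrium* if no group of voters can change the outcome to one that all its members prefer. Equivalently, a frugal briber can elect no losing candidate.

**Corollary 2.** *Let $c\ge1$ and $m\geq m_c$. Whether sincere voting is a strong Nash equilibrium of a weighted election under $r_c$ can be decided in time $N^{O(\log^cN)}$. Under ETH, it cannot be decided in time $N^{o(\log^cN)}$.*

*Proof.* For the upper bound, apply Theorem 1 to each losing candidate. For the lower bound, use the reduction in Corollary 1. By Lemma 3, no losing candidate other than $p$ can be elected in those profiles. ∎

Finally, we show that the algorithm of Theorem 1 depends on the briber controlling *every* vote that ranks $p$ first.

**Theorem 3.** *For every $c\ge0$ and $m\geq m_c$, the $r_c$-Coalitional-manipulation problem is NP-complete. So is $r_c$-Frugal-\$bribery, even if one vulnerable vote has price $\infty$ and all others have price 0.*

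*Proof.* Both problems are in NP, and we reduce from circuit satisfiability. Build a program that chooses the inputs, evaluates the circuit with NOR gates, and requires the output to be 1. Lemma 4 gives, in polynomial time, steep weights of total $W$ and a target $0<t\le RW$.

Add an item of weight $w_0=3W$ and construct the profile of Lemma 3, with one change: the vote for this item lies in the bin $(0,R,\dots,R)$. We keep this vote fixed, and measure loads in units of $\Lambda$.

The enlarged sequence of weights is steep, so (A2) never holds for $p$. Condition (A3) never holds either, since $\rho_2\le t-Rw_0<0$. The fixed vote does not contribute to $\rho_1$, so (A1) can be satisfied if and only if the circuit is satisfiable.

In the constructed profile itself we have $\rho_1=t>0$, so $q$ wins and the vulnerable votes are those that rank $p$ first. As in Lemma 3, the $n$ free vulnerable votes can elect $p$ if and only if they can make her endorsed while keeping her first.

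For Coalitional-manipulation, let these $n$ voters be the manipulators. For Frugal-\$bribery, give them price 0, give the fixed vote price $\infty$, and set the budget to 0. ∎

## 6 Conclusion and Future Work

Under ETH, the classification of weighted Frugal-bribery begun by Dey et al. cannot be completed to a dichotomy for generalized scoring rules. Infinitely many different complexities already occur among monotone refinements of plurality. Our rules are artificial, and we do not claim that any rule in practical use behaves this way. They do show that a dichotomy theorem would need a hypothesis that fails for some anonymous, neutral, and monotone refinement of plurality.

Three questions remain open.

1. How few candidates suffice for an intermediate problem, and can one fixed number of candidates support infinitely many complexities? In our construction the number of candidates grows with $c$.
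2. Can ETH be replaced by P ≠ NP?
3. All our intermediate problems can be solved in quasi-polynomial time. Is weighted Frugal-bribery either quasi-polynomial or NP-complete for every generalized scoring rule with integer coefficients and a fixed number of candidates?

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3(3), 1992.

[2] M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. *ICALP*, 2008.

[3] V. Conitzer, T. Sandholm, and J. Lang. When are elections with few candidates hard to manipulate? *Journal of the ACM* 54(3), 2007.

[4] P. Dey, N. Misra, and Y. Narahari. Frugal bribery in voting. *Theoretical Computer Science* 676, 2017. arXiv:1504.08248.

[5] F. Durand. Which voting rules are more resilient to coalitional manipulation? arXiv:2607.00758, 2026.

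[6] P. Faliszewski, E. Hemaspaandra, and L. A. Hemaspaandra. How hard is bribery in elections? *Journal of Artificial Intelligence Research* 35, 2009.

[7] N. Hazon, R. Lin, and S. Kraus. How to change a group's collective decision? *IJCAI*, 2013.

[8] E. Hemaspaandra and L. A. Hemaspaandra. Dichotomy for voting systems. *Journal of Computer and System Sciences* 73(1), 2007.

[9] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2), 2001.

[11] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[12] R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1), 1975.

[13] E. Mossel, A. D. Procaccia, and M. Z. Rácz. A smooth transition from powerlessness to absolute power. *Journal of Artificial Intelligence Research* 48, 2013. arXiv:1205.2074.

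[14] S. Obraztsova, E. Elkind, and N. Hazon. Ties matter: Complexity of voting manipulation revisited. *AAMAS*, 2011.

[15] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53(2), 1996.

[16] P. Papakonstantinou, D. Scheder, and H. Song. Overlays and limited memory communication. *CCC*, 2014.

[17] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13(1), 1972.

[18] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics* 41(1), 1972.

[19] L. Xia and V. Conitzer. Generalized scoring rules and the frequency of coalitional manipulability. *ACM EC*, 2008.
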